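# Scaling Up Active Perception without Submodular Value Functions: A Fixed-Parameter Approximation Scheme for Many Sensors and Many Independent People

Claude

*Autonomous unpublished manuscript*

## Abstract

In *active perception*, an agent decides at each time step which $K$ of its $N$ sensors to read. Greedy point-based planning makes this decision quickly, but its guarantee requires a submodular value function, decays exponentially with the horizon, and does not cover the factored approximation used to track several people.

We show that near-optimal planning does not require a submodular value function. We consider $m$ people who move independently among $d$ states under a common model, over a horizon $h$. Each selected sensor gives one reading per person, and readings are independent given the current states. The reward, averaged over people, is either negative entropy or any piecewise-linear and convex function of the belief with coefficients in $[0,1]$. We give a randomized planner whose policy is within an additive $\epsilon$ of the optimal closed-loop policy. Its running time is $2^{\mathrm{poly}(dh/\epsilon)}$ times the size of the sensor and reward tables. This bound is linear in $N$ and independent of $K$ and $m$, although the state, action and observation spaces are all exponentially large. Unless NP = RP, the dependence on each of $d$, $h$ and $1/\epsilon$ must be superpolynomial, even when the other two are constant. The polynomial in the exponent has high degree, so the contribution is theoretical.

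## 1 Introduction

A camera network usually produces more data than can be transmitted or processed. The system must therefore choose, again and again, a subset of cameras that keeps it informed about the people it monitors. Each choice affects what the system will know later, so the task is naturally modeled as a *partially observable Markov decision process* (POMDP) with a belief-based reward.

This POMDP is large in three ways. It has $\binom NK$ actions. Its observation space is exponential in $K$. With $m$ people, its state space is exponential in $m$.

Satsangi et al. (2018) address the first difficulty with *greedy PBVI*, which builds the sensor set one element at a time inside each point-based backup. They prove that it obtains a $(1-e^{-1})^{2h}$ fraction of the optimal value when the action-value function is non-negative, monotone and submodular. They establish submodularity for the entropy reward when whole sequences of observations are independent given a single later state. They identify relaxing this strong condition as an open problem, and they leave the observation space unaddressed. For several people, they add up single-person value functions, with no error bound.

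In this article, we show that all three difficulties can be overcome together when the horizon and the number of states per person are fixed. We assume that people are independent and share one model, and that readings are independent given the *current* states. Our main result (Theorem 4) is a planner with additive error $\epsilon$ whose running time is $2^{\mathrm{poly}(dh/\epsilon)}$ times a term linear in $N$. It never exceeds the sensor budget. It extends, with polynomial dependence on $N$, to any matroid constraint.

The property that replaces submodularity is that Bayesian updates *commute*. The gain of each single sensor at the current belief says little about the value of a set. However, for weak sensors, the sum of these gains, viewed as a function on *all* beliefs, nearly determines that value (Theorem 1). This reduces the backup to linear covering problems, which we solve by repeated greedy maximization. The output is a *shortlist* of sensor sets, of size independent of $N$ and $K$, that approximately dominates every feasible set at all beliefs at once (Theorem 2).

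For few people, we run value iteration with shortlists. For many people, we show that feedback is almost worthless (Theorem 3), and we use shortlists to search over open-loop plans. Finally, we show that none of the three parameters can be dropped and that the common sensor model is necessary (Theorem 5).

## 2 Related Work

Belief-based rewards for POMDPs were developed by Araya-López et al. (2010) and Spaan et al. (2015). Point-based value iteration (PBVI) (Pineau et al., 2006) enumerates all actions and observations in each backup. Natarajan et al. (2012) give a camera controller whose cost is linear in the number of targets, but it looks one step ahead and enumerates joint actions.

Most guarantees for sensor selection come from submodularity (Nemhauser et al., 1978). Krause and Guestrin (2005) prove that information gain is submodular for conditionally independent sensors, and Ghasemi and Topcu (2019) use greedy selection online within a POMDP. Approximate versions of the property are known for Kalman filtering (Chamon et al., 2019). Such guarantees are fixed or model-dependent factors, and cannot be made arbitrarily close to one by spending more time. Without submodularity, there are exact algorithms for observing the variables of a chain (Krause and Guestrin, 2009) and a central-limit approximation for binary decisions (Heckerman et al., 1991).

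The closest techniques are the approximation schemes for maximizing the expected utility of a sum of independent variables (Li and Deshpande, 2011; Li and Yuan, 2013). We take from Li and Yuan the plan of enumerating a few heavy items and summarizing the light ones by an additive signature. Their signatures describe the distribution of the sum and do not depend on the utility. In our setting, any shortlist that ignores the value function must be doubly exponential in $d$ (Proposition 1). We therefore use the gains of the value function itself as the signature.

Several other ingredients are standard. Theorem 1 is an interpolation argument in the style of Trotter (1959) and Le Cam (1960). Lemma 1 is Maurey's sampling method (Pisier, 1981), which Barman (2015) also uses for enumeration. Lemma 5 combines multiplicative weights (Freund and Schapire, 1997) with swap rounding (Chekuri et al., 2009). Theorem 3 follows the mean-field principle (Gast et al., 2012). Its new feature is a population threshold that is polynomial in $d$, $h$ and $1/\epsilon$, for continuous beliefs and arbitrarily many sensor sets.

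We know of no earlier approximation scheme for closed-loop sensor selection in this model that is polynomial in $N$ and $K$, even for one person.

## 3 Background

In this section, we recall the optimization tools that we need.

The *feasible* sensor sets are the independent sets of a matroid of rank $K$ on $\{1,\dots,N\}$. The main case is the $K$-of-$N$ constraint $|\mathfrak a|\le K$. Another example lets each camera take one of several orientations. Given non-negative additive weights, greedy maximization finds a feasible set of maximum weight. The same holds among the feasible extensions of a given set.

We use *swap rounding* in the following form.

**Fact 1** (Chekuri et al., 2009, Theorem 1.1 and Corollary 1.2). *Let $x$ be a convex combination of the indicator vectors of $n$ feasible sets. Swap rounding returns a random feasible set $\mathfrak a$ with $\Pr(i\in\mathfrak a)=x_i$. For weights $w_i\in[0,1]$, $0\le\mu\le\sum_iw_ix_i$ and $\delta\in[0,1]$,*
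$$\Pr\Big(\sum_{i\in\mathfrak a}w_i\le(1-\delta)\mu\Big)\le e^{-\mu\delta^2/2}.$$

After padding the sets with dummy elements, the procedure makes at most $nK$ exchanges. It needs $O(nK^2)$ feasibility tests in general. Under the $K$-of-$N$ constraint every exchange is allowed, and it takes $O(nN)$ time.

Running times count real arithmetic operations, including powers and logarithms, and random draws.

## 4 Active Perception POMDP

### 4.1 Model

There are $m\ge1$ people, each with a state in a set $S$ of size $d\ge2$. At each step, the agent chooses a feasible set $\mathfrak a$ and a *control* $u$, such as a robot's movement. We assume at most $d$ controls, which can be arranged by adding unused states. Pure sensor selection has a single control.

- **Transitions.** Each person moves independently according to the matrix $T_u$.
- **Observations.** Each sensor $i\in\mathfrak a$ returns one reading for each person, from an alphabet of size at most $Z$. A person whose new state is $s$ generates reading $z$ with probability $O_i(z\mid s,u)$. Given the new states, all readings are independent. The agent knows which person each reading concerns.
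- **Beliefs.** The initial belief is any product $b=b^1\otimes\dots\otimes b^m$. All later beliefs are then products too. We write $\mathcal B$ for the set of product beliefs.
- **Rewards.** The agent receives $\bar\rho_u(b)=\frac1m\sum_j\rho_u(b^j)$. Each $\rho_u$ is a maximum of finitely many linear functions with coefficients in $[0,1]$. The list of all their coefficient vectors is $\Gamma_\rho$.

The sensors in $\mathfrak a$ are chosen simultaneously. Different kinds of people can be modeled by including the kind in the state.

### 4.2 Sensors as Operators

For vectors indexed by $S^m$, let $|x|$ be the $\ell_1$ norm and $xy$ the entrywise product. We extend functions of the belief homogeneously to non-negative vectors, so that $W(cx)=cW(x)$ for $c\ge0$. Inequalities between functions are meant on $\mathcal B$, and $\|W\|=\sup_{b\in\mathcal B}|W(b)|$. Lipschitz constants refer to the $\ell_1$ norm on non-negative vectors.

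**Definition 1.** An *experiment* is a finite family of non-negative product vectors $\ell_z$ that sum to the all-ones vector. Its operator is
$$(PW)(x)=\sum_zW(x\ell_z).$$
It is *personal* to $j$ if each $\ell_z$ depends only on the state of person $j$.

Thus $(PW)(b)$ is the expected value of $W$ at the posterior. The following properties are immediate from the definition.

- **(P1)** These operators are linear and commute. They are closed under products and convex combinations.
- **(P2)** If $W\ge W'-c$ for a constant $c$, then $PW\ge PW'-c$. In particular, $\|PW\|\le\|W\|$.
- **(P3)** If $W$ is $\lambda$-Lipschitz, so is $PW$.
- **(P4)** If $W$ is convex, then $PW\ge W$.

Fix a control. Let $P_{ij}$ be the personal experiment in which sensor $i$ observes person $j$, and define
$$L_{ij}=P_{ij}-I,\qquad P_i=\prod_jP_{ij},\qquad P_{\mathfrak a}=\prod_{i\in\mathfrak a}P_i .$$
Write $bT_u$ for the belief after everyone has moved. The optimal value function satisfies $V_0^*=0$ and
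$$V_t^*=\max_{u,\mathfrak a}Q_{u,\mathfrak a}V^*_{t-1},\qquad (Q_{u,\mathfrak a}V)(b)=\bar\rho_u(b)+(P_{\mathfrak a}V)(bT_u),$$
where $P_{\mathfrak a}$ uses the sensor model of control $u$.

For $\zeta\in(0,1)$, let $B(\zeta)$ be the set of product beliefs whose factors have entries that are multiples of $1/\lceil md/\zeta\rceil$. Every belief in $\mathcal B$ is within $\zeta$ of $B(\zeta)$, and $|B(\zeta)|\le(2+md/\zeta)^{md}$.

## 5 Shortlist PBVI

In this section, we present the planner and its guarantees. The proofs are in the Appendix.

### 5.1 Bounds given single-sensor gains

The function $L_{ij}W$ gives the marginal gain of a single reading at every belief. Our first result says that these first-order gains control the value of a set, up to a second-order term for each member.

**Theorem 1.** *Let $R_1,\dots,R_n$ be experiments, $L_k=R_k-I$, and $C,C'\subseteq\{1,\dots,n\}$. If $W$ is bounded on $\mathcal B$ and $\sum_{k\in C'}L_kW\ge\sum_{k\in C}L_kW-c$, then*
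$$\Big(\prod_{k\in C'}R_k\Big)W\ \ge\ \Big(\prod_{k\in C}R_k\Big)W-c-\frac12\sum_{k\in C\triangle C'}\|L_k^2W\|.$$

*Proof.* See Appendix.

The error contains no terms $L_kL_lW$ with $k\ne l$. Sensors may therefore be substitutes or complements to any degree. Their interactions are already accounted for by their gains at other beliefs.

### 5.2 Shortlists

**Definition 2.** A family $\mathcal F$ of feasible sets is a *$\xi$-shortlist* for $V$ if, for every feasible $\mathfrak a$, there is an $\mathfrak a'\in\mathcal F$ with $P_{\mathfrak a'}V\ge P_{\mathfrak a}V-\xi$ on all of $\mathcal B$.

**Theorem 2.** *Let $V(x)=\max_{\alpha\in\Gamma}\langle\alpha,x\rangle$ for a finite $\Gamma\subset[0,1]^{S^m}$, and let $\xi,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 returns a $\xi$-shortlist for $V$. Its size is at most $M=2^{\mathrm{poly}(md/\xi)}\ln(2/\delta)$. Under the $K$-of-$N$ constraint, the running time is $M(NZ+|\Gamma|)$. A general matroid adds $M(N\log N+K^2)$ operations and feasibility tests.*

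*Proof.* See Appendix, which also fixes the parameters of each step.

> **Algorithm 1** `shortlist`$(V,\xi,\delta)$
>
> 1. Partition $S$ into *cells*, so that states in different cells are easy to tell apart.
> 2. Replace $V$ by a smooth function $U$ that assumes everyone's cell is known. Classify each sensor as *weak* or *strong*.
> 3. Reduce the strong sensors to a pool whose size does not depend on $N$.
> 4. List *targets* that approximate every possible sum of single-sensor gains.
> 5. For each feasible set $\mathfrak h$ from the pool and each target $y$, repeat the following several times:
>    - extend $\mathfrak h$ by weak sensors whose gains cover $y$, using greedy maximization and rounding;
>    - exchange a small random part of the result for sensors that identify the cells;
>    - add the resulting set to $\mathcal F$.

The bound is singly exponential in $md$, although there are $d^m$ joint states. The next subsection removes the dependence on $m$.

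### 5.3 Bounds given many people

An *open-loop plan* fixes all controls and sensor sets in advance. Beliefs are still updated from the readings. When many people share the sensors, the chance fluctuations of their beliefs average out, and there is little to react to.

**Theorem 3.** *For $\epsilon\in(0,1)$ there is a threshold $m_0(\epsilon)=\mathrm{poly}(dh/\epsilon)$, independent of $N$, $K$ and $Z$, with the following property. If $m\ge m_0(\epsilon)$, then for every $b\in\mathcal B$ some open-loop plan has value at least $V_h^*(b)-\epsilon$.*

*Proof.* See Appendix.

### 5.4 Bounds for the full planner

*Shortlist PBVI* has two cases. If $m<m_0(\epsilon/2)$, it performs point-based backups on product beliefs and maximizes only over shortlists. Otherwise, it builds a list of open-loop plans backwards in time, extending each plan by the shortlist of its single-person value function. This second case relies on domination at all beliefs at once, since a single sensor set must serve people with different beliefs. In both cases, backups are estimated by simulation, so joint observations are never enumerated.

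**Theorem 4.** *Consider the model of Section 4.1 with the $K$-of-$N$ constraint, and let $\epsilon\in(0,1)$. With probability at least $1-\epsilon$, shortlist PBVI returns a policy $\pi$ such that*
$$V_h^\pi(b)\ge V_h^*(b)-\epsilon\qquad\text{for all }b\in\mathcal B .$$
*Planning takes time $2^{\mathrm{poly}(dh/\epsilon)}(NZ+|\Gamma_\rho|)$. Given the current beliefs, choosing an action takes time $2^{\mathrm{poly}(dh/\epsilon)}m$. For a general matroid the same holds with $NZ$ replaced by $NZ+N\log N+K^2$, counting feasibility tests as operations.*

**Corollary 1.** *Theorem 4 also holds when the reward is negative belief entropy. For the prediction reward $\rho(b^j)=\max_sb^j(s)$, it holds with the multiplicative guarantee $V_h^\pi\ge(1-\epsilon)V_h^*$.*

Under a mixing condition, the horizon also leaves the exponent.

**Corollary 2.** *Suppose that $T_u(s,s'')\ge\beta\,T_u(s',s'')$ for some $\beta\in(0,1)$ and all $u,s,s',s''$. Let $h_0=\lceil2/(\beta\epsilon)\rceil$. Restarting the $h_0$-step policy of Theorem 4 every $h_0$ steps loses at most $\epsilon$ per step against the optimal policy, over any horizon that is a multiple of $h_0$.*

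*Proofs.* See Appendix.

## 6 Limits of Scalability

In this section, we show that the form of Theorem 4 cannot be avoided.

**Theorem 5.** *Unless NP = RP, no planner for the $K$-of-$N$ constraint achieves the guarantee of Theorem 4 with planning and execution time polynomial in:*

1. *the input size and $1/\epsilon$, even if $m=1$ and $d=h=2$;*
2. *the input size and $h$, even if $m=1$, $d=2$ and $\epsilon=1/2$;*
3. *the input size, including $d$, even if $m=1$, $h=2$ and $\epsilon=1/20$;*
4. *the input size, if each person may have a different sensor model, even if $d=h=2$ and $\epsilon=1/20$.*

It is also essential that shortlists depend on the value function.

**Proposition 1.** *For $m=1$ and all large $d$, there is a $K$-of-$N$ instance in which any family that is a $\frac1{50}$-shortlist for every $V$ of the form in Theorem 2 has $2^{2^{\Omega(d)}}$ members.*

*Proofs.* See Appendix.

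## 7 Discussion & Conclusions

We showed that, for independent people with a common model and conditionally independent sensors, neither the number of sensors nor the number of people is an obstacle to near-optimal closed-loop planning. The difficulty lies in the number of states per person, the horizon and the accuracy. Each of these alone makes the problem hard.

Greedy maximization remains the basic step of the planner. Here it is applied to additive objectives, for which it is exact. Submodularity is used only once, in Lemma 2, and only for the information gain of a single time step.

The planner is not practical as stated, because the exponent is a polynomial of high degree. Finding the best exponent is open. It is also open whether a fixed error *per step* can be achieved in time polynomial in the horizon without a mixing condition, and whether the results extend to readings that cannot be attributed to individuals.

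## 8 Appendix

### 8.1 Results from Subsection 5.1

*Proof of Theorem 1.* For $t\in[0,1]$, let $x=(1-t)\mathbf 1_C+t\mathbf 1_{C'}$. Let $\Pi=\prod_k(I+x_kL_k)$, and let $\Pi_k$ be the same product without factor $k$. By (P1), both are experiments, and $\Pi_k=\Pi-x_k\Pi_kL_k$. Hence
$$\frac{d}{dt}\Pi W=\sum_k\dot x_k\Pi_kL_kW=\Pi\Big(\sum_k\dot x_kL_kW\Big)-\sum_k\dot x_kx_k\Pi_kL_k^2W .$$
By (P2), this is at least $-c-\sum_{k\in C\triangle C'}x_k\|L_k^2W\|$. Integrate over $t$, using $\int_0^1x_k\,dt=1/2$ for $k\in C\triangle C'$. ∎

### 8.2 Results from Subsection 5.2

We first show that the results of applying experiments to one fixed function can be listed approximately.

**Lemma 1.** *Let $W$ be homogeneous and $\lambda$-Lipschitz with $\lambda\ge1$, and let $\zeta\in(0,1)$. There is an explicit family $\mathcal D(W,\zeta)$ of $2^{\mathrm{poly}(md\lambda/\zeta)}$ functions with the following property. Whenever $R=R_1\cdots R_m$ with $R_j$ personal to $j$, some $F\in\mathcal D(W,\zeta)$ satisfies $\|RW-F\|\le\zeta$. Each member can be evaluated with $2^{\mathrm{poly}(md\lambda/\zeta)}$ evaluations of $W$.*

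*Proof.* Put $\zeta'=\zeta/(3m)$ and $\omega=\zeta'/(4d\lambda)$. Let $G$ be an $\omega$-net of the distributions on $S$, of size at most $(2+d/\omega)^d$. For such a distribution $w$, let $w^{(j)}$ be the vector $(s_1,\dots,s_m)\mapsto w(s_j)$.

View the likelihoods $\ell_z$ of $R_j$ as vectors on $S$. Let $w$ equal $\ell_z/\sum_s\ell_z(s)$ with probability $\sum_s\ell_z(s)/d$. Then
$$R_jW(x)=d\,\mathbb E\,W(xw^{(j)}),\qquad d\,\mathbb Ew=\mathbf 1.$$
Draw $n=\lceil32(d\lambda/\zeta')^2\ln(3|B(\omega)|+d)\rceil$ independent copies of $w$ and round them to $w_1,\dots,w_n\in G$. Define
$$\hat R_jW(x)=\frac dn\sum_{k=1}^nW(xw_k^{(j)}).$$

The quantity $dW(bw^{(j)})$ lies in $[-d\lambda,d\lambda]$ and is $d\lambda$-Lipschitz in both $b$ and $w$. So rounding changes its mean by at most $\zeta'/4$. By Hoeffding's inequality, with positive probability the sampling error is at most $\zeta'/4$, both at every $b\in B(\omega)$ and from above in every coordinate of $\frac dn\sum_kw_k$. Passing from $B(\omega)$ to $\mathcal B$ costs at most $\zeta'/2$. Hence some choice of the $w_k$ satisfies
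$$\|(R_j-\hat R_j)W\|\le\zeta',\qquad \frac dn\sum_kw_k\le\Big(1+\frac1m\Big)\mathbf 1 .$$
The second inequality gives $\|\hat R_jW'\|\le(1+1/m)\|W'\|$ for every homogeneous $W'$.

All these operators commute. Replacing one factor at a time therefore gives $\|RW-\hat R_1\cdots\hat R_mW\|\le em\zeta'\le\zeta$. Let $\mathcal D(W,\zeta)$ consist of the functions $\hat R_1\cdots\hat R_mW$ for all $|G|^{nm}$ choices of points. ∎

For the rest of this subsection, let $\eta=\xi/13$. The word *polynomial* and the symbol poly refer to a fixed polynomial in $md/\eta$.

**Pruning.** Keep only one maximizing vector of $\Gamma$ for each belief in $B(\eta)$. If $\alpha$ is optimal at $b$ and $\alpha'$ is optimal at $b'$, then
$$\langle\alpha-\alpha',b\rangle\le\langle\alpha-\alpha',b-b'\rangle\le\|\alpha-\alpha'\|_\infty\,|b-b'|. \tag{1}$$
So pruning lowers $V$ by at most $\eta$. From now on $V$ and $\Gamma$ denote the pruned objects, and $\ln|\Gamma|$ is polynomial.

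**Cells.** Define the squared Hellinger distances
$$H_i(s,s')=1-\sum_z\sqrt{O_i(z\mid s)O_i(z\mid s')},\qquad H_{\mathfrak a}=\sum_{i\in\mathfrak a}H_i ,$$
and the parameters
$$\nu=\frac{\eta^2}{8m^2d\ln d},\qquad \mu=8\ln\frac{4md^2}{\eta},\qquad\kappa=\frac{d^2\mu}{\nu}.$$
A pair of states is *far* if some feasible set, its *witness*, has $H_{\mathfrak a}(s,s')\ge\kappa$. Greedy maximization decides this and finds the witness. The *cells* are the connected components of the graph of pairs that are not far.

States in different cells form a far pair. Since $\sqrt{H_{\mathfrak a}}$ is a Euclidean distance, the triangle inequality gives
$$H_{\mathfrak a}(s,s')\le d^2\kappa\quad\text{for every feasible }\mathfrak a\text{ and all }s,s'\text{ in one cell}. \tag{2}$$
Let $P_{\rm cell}$ be the experiment that reveals everyone's cell. The next lemma shows that this information is almost free.

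**Lemma 2.** *From any feasible $\mathfrak c$, one swap rounding produces a feasible $\mathfrak c^+$ such that, with probability at least $1/2$,*
$$P_{\mathfrak c^+}V\ge P_{\mathfrak c}P_{\rm cell}V-\eta .$$

*Proof.* Round the convex combination that puts weight $\nu/d^2$ on the witness of each far pair and the remaining weight, at least $1-\nu$, on $\mathfrak c$. Consider a single person.

*Recovering the cell.* Each far pair has $\mathbb EH_{\mathfrak c^+}\ge\mu$. By Fact 1 and a union bound, with probability at least $3/4$ all far pairs have $H_{\mathfrak c^+}\ge\mu/2$. Suppose this holds. If the true state is $s$, the readings of $\mathfrak c^+$ are at least as likely under $s'$ as under $s$ with probability at most $\prod_{i\in\mathfrak c^+}(1-H_i(s,s'))$. So the maximum-likelihood state lies in the wrong cell with probability at most $de^{-\mu/2}\le\eta/(2m)$.

*Recovering the lost readings.* Under the uniform prior, let $f(\mathfrak a)$ be the mutual information between the state and the readings of $\mathfrak a$. By conditional independence, $f$ is monotone and submodular (Krause and Guestrin, 2005). Order $\mathfrak c$, and let $f_i\ge0$ be the successive increments of $f$. They sum to $f(\mathfrak c)\le\ln d$. Submodularity gives
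$$J:=f(\mathfrak c)-f(\mathfrak c\cap\mathfrak c^+)\le\sum_{i\in\mathfrak c\setminus\mathfrak c^+}f_i .$$
Hence $\mathbb EJ\le\nu\ln d$, and $J\le4\nu\ln d$ with probability at least $3/4$. Suppose this holds too.

Draw substitute readings for $\mathfrak c\setminus\mathfrak c^+$ from their conditional law, under the uniform prior, given the readings of $\mathfrak c\cap\mathfrak c^+$. For each state, consider the KL divergence from the true law of the readings of $\mathfrak c$ to the simulated law. These divergences average to $J$, so each is at most $dJ$. By Pinsker's inequality, the total variation distance is at most $\sqrt{dJ/2}\le\eta/(2m)$.

*Conclusion.* Apply both simulations to every person independently. In every joint state, the readings of $\mathfrak c^+$ reproduce the cells and the readings of $\mathfrak c$ up to total variation $\eta$. Now $(P_{\mathfrak c}P_{\rm cell}V)(b)$ is the best expected payoff of a rule that picks $\alpha\in\Gamma$ from those data. Payoffs lie in $[0,1]$, so applying that rule to the simulated data loses at most $\eta$. ∎

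**Smoothing.** A *block* is a product $C=C_1\times\dots\times C_m$ of cells. Let $p=\lceil2\eta^{-1}\ln(2|\Gamma|)\rceil$ and
$$U=\sum_CU_C,\qquad U_C(x)=\Big(\sum_{\alpha\in\Gamma}\langle\alpha,x\mathbf 1_C\rangle^p\Big)^{1/p}.$$
Since $|\Gamma|^{1/p}\le1+\eta$, the function $U$ is homogeneous, convex and $2$-Lipschitz, and
$$V\le P_{\rm cell}V\le U\le P_{\rm cell}V+\eta . \tag{3}$$
Let $\chi_i=8d\sum H_i(s,s')$, where the sum is over unordered pairs that share a cell. The *strength* of sensor $i$ is $\sigma_i=2160\,mp^4\chi_i$. By (2), every feasible set satisfies
$$\sum_{i\in\mathfrak a}\sigma_i\le\Lambda:=8640\,mp^4d^5\kappa, \tag{4}$$
and $\Lambda$ is polynomial.

**Lemma 3.** *For all $i,i',j,j'$,*
$$\|L_{ij}U\|\le\sigma_i/m,\qquad\|L_{ij}L_{i'j'}U\|\le\sigma_i\sigma_{i'}/m^2 .$$

*Proof.* Fix a block $C$. Call a homogeneous function $W$ on $\mathbb R_+^C$ *smooth* if $v\mapsto W(xe^v)$ is infinitely differentiable for each $x\ge0$. Define
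$$\partial_vW(x)=\frac d{dt}W(xe^{tv})\Big|_{t=0}.$$
This is linear in $v$. Experiments preserve smoothness and commute with $\partial_v$. Let $\|W\|_k$ be the supremum of $|\partial_{v_1}\cdots\partial_{v_r}W(b)|$ over $0\le r\le k$, all $\|v_l\|_\infty\le1$, and all distributions $b$ on $C$.

*Step 1: $\|U_C\|_4\le180p^4$.* We have $U_C=G^{1/p}$, where $G$ is a homogeneous polynomial of degree $p$ with non-negative coefficients. For fixed $x$, the function $G(xe^v)$ is either always zero or always positive, so $U_C$ is smooth. Working monomial by monomial gives $|\partial_{v_1}\cdots\partial_{v_r}G|\le p^rG$. By the chain rule, a derivative of $G^{1/p}$ of order at most four is a sum of at most $15$ terms, each at most $3!\,p^4G^{1/p}$ in absolute value. Finally, $U_C(b)\le2$.

*Step 2: $\|L_{ij}W\|_0\le12\chi_i\|W\|_2$ for smooth $W$.* Let $q_z$ be the average of $O_i(z\mid s)$ over $s\in C_j$, and discard readings with $q_z=0$. On $C$, write the likelihood of $z$ as $q_z(\mathbf 1+v_z)$. Then $\sum_zq_z=1$ and $\sum_zq_zv_z=0$, so
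$$L_{ij}W(b)=\sum_zq_z\big[W(b(\mathbf 1+v_z))-W(b)-\partial_{v_z}W(b)\big].$$
Fix $z$ and put $a=\|v_z\|_\infty$. There are two cases.

- If $a>1/2$, the bracket is at most $(2+2a)\|W\|_2\le12a^2\|W\|_2$ in absolute value.
- If $a\le1/2$, let $y=\ln(\mathbf 1+v_z)$. Then $\|y\|_\infty\le2a$, $\|y-v_z\|_\infty\le a^2$, and $|be^{ty}|\le3/2$ for $t\in[0,1]$. Taylor's theorem for $t\mapsto W(be^{ty})$ bounds the bracket by $(3a^2+a^2)\|W\|_2$ in absolute value.

It remains to bound $\sum_zq_z\|v_z\|_\infty^2$. Let $o^+$ and $o^-$ be the largest and smallest values of $O_i(z\mid\cdot)$ on $C_j$. Since $o^+\le dq_z$,
$$q_z\|v_z\|_\infty^2\le\frac{(o^+-o^-)^2}{q_z}\le4d\big(\sqrt{o^+}-\sqrt{o^-}\big)^2\le4d\sum_{\{s,s'\}\subseteq C_j}\Big(\sqrt{O_i(z\mid s)}-\sqrt{O_i(z\mid s')}\Big)^2 .$$
Summing over $z$ gives at most $\chi_i$, which proves Step 2.

Applying Step 2 to the derivatives of $W$ gives $\|L_{ij}W\|_2\le12\chi_i\|W\|_4$. With Step 1, we obtain
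$$\|L_{ij}U_C\|_0\le2160p^4\chi_i,\qquad\|L_{ij}L_{i'j'}U_C\|_0\le144\cdot180\,p^4\chi_i\chi_{i'} .$$
The lemma follows by summing over blocks, using homogeneity and $\sum_C|b\mathbf 1_C|=1$. ∎

**Gains.** Define $\Delta_i=\sum_jL_{ij}U$ and $\Delta_{\mathfrak c}=\sum_{i\in\mathfrak c}\Delta_i$. By (P4) and Lemma 3, $0\le\Delta_i\le\sigma_i$. Put
$$\tau=\frac{\eta}{\Lambda^2},\qquad B=B(\tau\eta/4),\qquad\theta=\frac{\eta^2}{2\Lambda\ln(2|B|)} .$$
Sensor $i$ is *weak* if $\sigma_i\le\theta$ and *strong* otherwise. By (4), a feasible set contains at most $q=\lceil\Lambda/\theta\rceil$ strong sensors, and $q$ is polynomial.

**Lemma 4.** *There is an explicit family $\mathcal Y$ of $2^{\mathrm{poly}}$ targets $y:B\to[0,\Lambda]$ such that every feasible $\mathfrak c$ has a target with $|\Delta_{\mathfrak c}-y|\le\eta$ on $B$. Moreover, $|\Delta_{\mathfrak c}(b)-\Delta_{\mathfrak c}(b')|\le2\eta$ whenever $b,b'\in\mathcal B$ and $|b-b'|\le\tau\eta/4$.*

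*Proof.* Let $R=\prod_j\prod_{i\in\mathfrak c}(I+\tau L_{ij})$. This is the experiment that retains each reading independently with probability $\tau$, and it is a product of personal experiments. Number its factors $I+\tau L_k$, and let $R_{<k}$ be the product of those before $k$. Telescoping twice gives
$$R-I-\tau\sum_kL_k=\tau^2\sum_{l<k}R_{<l}L_lL_k .$$
By Lemma 3 and (4),
$$\|\Delta_{\mathfrak c}-(RU-U)/\tau\|\le\tau\Lambda^2/2=\eta/2 .$$
Let $\mathcal Y$ consist of the functions $(F-U)/\tau$ for $F\in\mathcal D(U,\tau\eta/2)$, clipped to $[0,\Lambda]$. Lemma 1 gives the first claim. The second holds because $(RU-U)/\tau$ is $(4/\tau)$-Lipschitz by (P3). ∎

Let $\mathfrak h$ be a feasible set of strong sensors and let $y\in\mathcal Y$. A set $\mathfrak c$ of weak sensors *extends* $\mathfrak h$ if $\mathfrak h\cup\mathfrak c$ is feasible. It *matches* $(\mathfrak h,y)$ if in addition $|\Delta_{\mathfrak c}-y|\le\eta$ on $B$.

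**Lemma 5.** *Polynomially many greedy maximizations and one swap rounding produce a set $\mathfrak c'$ that extends $\mathfrak h$. With probability at least $1/2$, it satisfies $P_{\mathfrak c'}U\ge P_{\mathfrak c}U-9\eta$ for all $\mathfrak c$ that match $(\mathfrak h,y)$.*

*Proof.* Let $n=\lceil2\ln|B|/(\tau\eta)\rceil$. For $l=1,\dots,n$, give each $b\in B$ the weight
$$w_l(b)=\exp\Big(-\tau\sum_{k<l}\big(\Delta_{\mathfrak c_k}(b)-y(b)\big)\Big),$$
and choose $\mathfrak c_l$ to maximize $\sum_bw_l(b)\Delta_{\mathfrak c_l}(b)$ among the sets that extend $\mathfrak h$. This objective is additive, so greedy maximization is exact. Let $\mathfrak c'$ be the swap rounding of the average of the $\mathfrak c_l$, in the matroid of sets that extend $\mathfrak h$.

Assume that a matching set exists. Then the $w_l$-weighted mean of $\Delta_{\mathfrak c_l}-y$ is at least $-\eta$. This function takes values in $[-\Lambda,\Lambda]$. By Hoeffding's lemma, the total weight grows in each round by a factor of at most $e^{\tau\eta+\tau^2\Lambda^2/2}=e^{3\tau\eta/2}$. Hence $w_{n+1}(b)\le|B|e^{3n\tau\eta/2}$, which gives
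$$\bar\Delta(b):=\frac1n\sum_l\Delta_{\mathfrak c_l}(b)\ge y(b)-2\eta\qquad\text{for all }b\in B .$$

Weak sensors have $\Delta_i(b)\in[0,\theta]$, and $\bar\Delta(b)\le\Lambda$. By Fact 1,
$$\Pr\big(\Delta_{\mathfrak c'}(b)<\bar\Delta(b)-\eta\big)\le e^{-\eta^2/(2\theta\Lambda)}=\frac1{2|B|}.$$
So with probability at least $1/2$, we have $\Delta_{\mathfrak c'}\ge y-3\eta$ on $B$.

In that event, every matching $\mathfrak c$ satisfies $\Delta_{\mathfrak c'}\ge\Delta_{\mathfrak c}-4\eta$ on $B$. By Lemma 4, $\Delta_{\mathfrak c'}\ge\Delta_{\mathfrak c}-8\eta$ on $\mathcal B$. Apply Theorem 1 to the experiments $P_{ij}$. By Lemma 3, its second-order term is at most $\frac12\sum_{i\in\mathfrak c\cup\mathfrak c'}\sigma_i^2\le\theta\Lambda\le\eta$. ∎

**Lemma 6.** *One can compute a pool of $2^{\mathrm{poly}}$ strong sensors with the following property. For every feasible $\mathfrak a$ there is a feasible $\tilde{\mathfrak a}$ whose strong sensors lie in the pool and which satisfies $P_{\tilde{\mathfrak a}}U\ge P_{\mathfrak a}U-\eta$.*

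*Proof.* Let $\zeta=\eta/(7q)$, which is at most $\theta$, and let $r=\lceil\Lambda/\zeta\rceil$. Label each strong sensor $i$ by a tuple $(F_1,\dots,F_m)$ from $\mathcal D(U,\zeta/m)$ such that $|P_{ij}U-F_j|\le\zeta/m$ on $B(\zeta/m)$. Such a label exists by Lemma 1. Each $P_{ij}U$ is $2$-Lipschitz, so two sensors with the same label satisfy
$$\|P_iU-P_{i'}U\|\le\sum_j\|P_{ij}U-P_{i'j}U\|\le6\zeta .$$
For each label, grow a feasible set of sensors with that label until it has $r$ members or is maximal. The pool is the union of these sets.

Suppose $i\in\mathfrak a$ is strong and outside the pool. Let $\mathfrak k$ be the set kept for its label.

- If $\mathfrak k$ is maximal, it spans $i$ in the matroid. Since $\mathfrak a\setminus\{i\}$ does not span $i$, it fails to span some $i'\in\mathfrak k$. Replace $i$ by $i'$.
- Otherwise $|\mathfrak k|=r$. By (4), the set $\mathfrak e=\{l\in\mathfrak a:\sigma_l>\zeta\}$ has fewer than $r$ members. So $\mathfrak e\cup\{i'\}$ is feasible for some $i'\in\mathfrak k\setminus\mathfrak e$. As $i'$ is strong, $i'\notin\mathfrak a$. Add $i'$ to $\mathfrak a$. If this creates a circuit, the circuit is unique and contains some $l\in\mathfrak a\setminus\mathfrak e$, which we delete. Then delete $i$.

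In both cases the new set is feasible. By (P1) and (P2), replacing $i$ by $i'$ costs at most $6\zeta$. Deleting $l$ costs at most $\|P_lU-U\|\le\sum_j\|L_{lj}U\|\le\zeta$. Each such step removes one strong sensor outside the pool and adds none. After at most $q$ steps, the total loss is at most $7q\zeta=\eta$. ∎

*Proof of Theorem 2.* There are $n_0=2^{\mathrm{poly}}$ pairs $(\mathfrak h,y)$ in which $\mathfrak h$ is a feasible set of at most $q$ pool sensors and $y\in\mathcal Y$. For each pair, compute $\mathfrak c'$ by Lemma 5, and add the set $\mathfrak a'=(\mathfrak h\cup\mathfrak c')^+$ of Lemma 2 to $\mathcal F$. Both steps succeed with probability at least $1/4$. Repeat this $\lceil4\ln(n_0/\delta)\rceil$ times per pair. With probability at least $1-\delta$, every pair has a successful trial.

Let $\mathfrak a$ be feasible. Split the set $\tilde{\mathfrak a}$ of Lemma 6 into its strong part $\mathfrak h$ and its weak part $\mathfrak c$. By Lemma 4, $\mathfrak c$ matches $(\mathfrak h,y)$ for some $y$. A successful trial for this pair gives
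$$
\begin{aligned}
P_{\mathfrak a'}V&\ge P_{\mathfrak h}P_{\mathfrak c'}U-2\eta&&\text{by Lemma 2 and (3)}\\
&\ge P_{\mathfrak h}P_{\mathfrak c}U-11\eta&&\text{by Lemma 5}\\
&\ge P_{\mathfrak a}V-12\eta&&\text{by Lemma 6 and (3).}
\end{aligned}
$$
Pruning costs one further $\eta$, for a total of $\xi$.

For the running time, pruning takes $2^{\mathrm{poly}}|\Gamma|$ operations. After that, one evaluation of $U$ takes $2^{\mathrm{poly}}$. The strength, label and gains of a sensor involve only the operators $P_{ij}$, each a sum of at most $Z$ terms. They therefore take $2^{\mathrm{poly}}Z$ operations per sensor. The rest consists of $2^{\mathrm{poly}}\ln(2/\delta)$ greedy maximizations and swap roundings. Greedy maximization is linear-time selection under the $K$-of-$N$ constraint. In general it needs a sort and $N$ feasibility tests. ∎

### 8.3 Results from Subsection 5.3

*Proof of Theorem 3.* Let $\mathcal W_t$ be the set of single-person value functions of $t$-step open-loop plans. Thus $\mathcal W_0=\{0\}$, and $\mathcal W_t$ consists of the functions $Q_{u,\mathfrak a}W$ with $W\in\mathcal W_{t-1}$, computed with $m=1$. For $t\le h$, each is a maximum of linear functions with coefficients in $[0,h]$. The best open-loop value for $m$ people is
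$$F_t(b)=\max_{W\in\mathcal W_t}\frac1m\sum_jW(b^j).$$

Let $\zeta=\epsilon/(8h^2)$, and let $D=2^{\mathrm{poly}(dh/\epsilon)}$ be the size bound of Lemma 1 for one person and $\lambda=h$. We claim that $\mathcal W_t$ contains a $2t\zeta$-net of itself of size at most $(dD)^t$. Take such a net for $\mathcal W_{t-1}$. For each member $W$ and each control $u$, Lemma 1 splits the functions $Q_{u,\mathfrak a}W$ into at most $D$ groups of diameter at most $2\zeta$. Keep one function from each group. By (P2), this proves the claim.

Let $c^1,\dots,c^m$ be independent random beliefs. Hoeffding's lemma and the sub-Gaussian maximal inequality on the net give, for $t\le h$,
$$\mathbb E\max_{W\in\mathcal W_t}\frac1m\sum_j\big(W(c^j)-\mathbb EW(c^j)\big)\le4h\zeta+h\sqrt{\frac{h\ln(dD)}{2m}}\le\frac\epsilon h, \tag{5}$$
provided that $m\ge m_0(\epsilon):=2h^5\epsilon^{-2}\ln(dD)$.

We now show by induction that $V_t^*\le F_t+t\epsilon/h$. Fix $b$ and an optimal action $(u,\mathfrak a)$ at $b$. The next beliefs $c^1,\dots,c^m$ are independent. By the induction hypothesis and (5),
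$$V_t^*(b)\le\bar\rho_u(b)+\mathbb EF_{t-1}(c)+\frac{(t-1)\epsilon}h\le\max_{W\in\mathcal W_{t-1}}\frac1m\sum_j(Q_{u,\mathfrak a}W)(b^j)+\frac{t\epsilon}h .$$
The last maximum is at most $F_t(b)$. ∎

### 8.4 Results from Subsection 5.4

**Lemma 7.** *Let $V$ be given by a finite $\Gamma\subset[0,t]^{S^m}$ with $t<h$, and fix $(u,\mathfrak a)$. In time $2^{\mathrm{poly}(mdh/\xi)}(KZ+|\Gamma|+|\Gamma_\rho|)\ln(2/\delta)$, one can compute $|B(\xi/2h)|$ vectors in $[0,t+1]^{S^m}$ whose upper surface $\hat Q$ satisfies $\|\hat Q-Q_{u,\mathfrak a}V\|\le\xi$ with probability at least $1-\delta$.*

*Proof.* For $b\in B(\xi/2h)$, consider the following rule. It first collects the reward vectors that are optimal at $b$. It then picks the vector of $\Gamma$ that is optimal at the posterior computed from $b$, or any vector if the readings are impossible under $b$.

Let $\beta_b(\mathbf s)$ be the expected payoff of this rule from joint state $\mathbf s$. Then $\langle\beta_b,\cdot\rangle\le Q_{u,\mathfrak a}V$, with equality at $b$. As in (1), the upper surface of the $\beta_b$ is within $\xi/2$ of $Q_{u,\mathfrak a}V$.

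Estimate each $\beta_b(\mathbf s)$ by simulating one transition and at most $Km$ readings. By Hoeffding's inequality, $\mathrm{poly}(mdh/\xi)\ln(2/\delta)$ simulations per entry make all entries accurate to within $\xi/2$ with probability at least $1-\delta$. ∎

*Proof of Theorem 4.* Let $\xi=\epsilon/(6h)$. For a function with coefficients in $[0,h]$, we obtain a $\xi$-shortlist by dividing it by $h$ and applying Theorem 2 with accuracy $\xi/h$. Assume for now that all randomized calls succeed.

*Case $m<m_0(\epsilon/2)$.* Let $\hat V_0=0$. For each $t$ and each control $u$, compute a $\xi$-shortlist for $\hat V_{t-1}$. For each member $\mathfrak a$, compute the estimate $\hat Q_{u,\mathfrak a}$ of $Q_{u,\mathfrak a}\hat V_{t-1}$ from Lemma 7. Let $\hat V_t$ be the maximum of these estimates. With $t$ steps to go, $\pi$ plays an action that attains this maximum.

Each step loses $\xi$ to the shortlist and $\xi$ to estimation. By (P2) and induction,
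$$\hat V_t\ge V_t^*-2t\xi,\qquad V_t^\pi\ge\hat V_t-t\xi .$$
The total loss is at most $3h\xi\le\epsilon$. The size of a shortlist does not depend on the number of input vectors, and $m$ is polynomial in $dh/\epsilon$. So the size of $\hat V_t$ does not grow with $t$.

*Case $m\ge m_0(\epsilon/2)$.* Work with a single person. We build lists $\mathcal L_t$ of pairs, each consisting of a $t$-step plan and an estimate $\hat W$ of its value function. The list $\mathcal L_0$ holds the empty plan and the zero function.

For each entry of $\mathcal L_{t-1}$ and each $u$, compute a $\xi$-shortlist for its estimate $\hat W$. For each member $\mathfrak a$, add to $\mathcal L_t$ the plan with $(u,\mathfrak a)$ prepended, together with the estimate of $Q_{u,\mathfrak a}\hat W$ from Lemma 7. Two properties hold by induction:

1. Every estimate in $\mathcal L_t$ is within $t\xi$ of the value function of its plan.
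2. For every $W\in\mathcal W_t$, some estimate in $\mathcal L_t$ is at least $W-2t\xi$ at all beliefs.

The first follows from (P2). For the second, write $W=Q_{u,\mathfrak a}W'$, take an estimate $\hat W'\ge W'-2(t-1)\xi$, and take the member of its shortlist that dominates $\mathfrak a$.

Given the initial belief $b$, the policy follows the plan in $\mathcal L_h$ that maximizes $\sum_j\hat W(b^j)$. It loses at most $3h\xi=\epsilon/2$ against the best open-loop plan. By Theorem 3, that plan loses at most $\epsilon/2$.

*Success probability and time.* In either case there are at most $(2^{\mathrm{poly}(dh/\epsilon)}\ln(2/\delta))^{h+1}$ randomized calls, each failing with probability at most $\delta$. Take $\ln(1/\delta)$ to be a sufficiently large polynomial in $dh/\epsilon$. Then the total failure probability is at most $\epsilon$, and the number of calls and stored vectors is $2^{\mathrm{poly}(dh/\epsilon)}$. The time bounds follow from Theorem 2 and Lemma 7. ∎

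*Proof of Corollary 1.* Let $n=\lceil2dh/\epsilon\rceil$. For each distribution $g$ on $S$ whose entries are multiples of $1/n$, put $c=(g+\mathbf 1/n)/(1+d/n)$ and use the reward vector $\ln c$. Its entries lie in $[-\ln(n+d),0]$.

For a single-person belief $b$, the value $\langle\ln c,b\rangle$ is the negative entropy of $b$ minus $\mathrm{KL}(b\|c)$. Some $g$ gives $c\ge b/(1+d/n)$, and then $\mathrm{KL}(b\|c)\le d/n$. So these at most $(n+1)^d$ vectors underestimate the value of every policy by at most $\epsilon/2$. Shift and rescale them to $[0,1]$, and apply Theorem 4 with accuracy $\epsilon/(2\ln(n+d))$.

For the prediction reward, $V_h^*\ge1/d$, so accuracy $\epsilon/d$ suffices. ∎

*Proof of Corollary 2.* Let $\omega_t$ be the largest change in $V_t^*$ caused by changing the belief about one person. Fix an action and the beliefs about everyone else. Let $g(c)$ be the expected next value when this person's predicted belief is $c$. The function $g$ is convex. Its oscillation is at most $\omega_{t-1}$, because the law of the other posteriors does not depend on $c$.

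For any two beliefs $c_1,c_2$, the mixing condition gives $c_1T_u=\beta c_2T_u+(1-\beta)c_3$ for some belief $c_3$. By convexity, $g(c_1T_u)-g(c_2T_u)\le(1-\beta)\omega_{t-1}$. Thus $\omega_t\le1/m+(1-\beta)\omega_{t-1}$, and so $\omega_t\le1/(m\beta)$. Hence $V_t^*$ varies by at most $1/\beta$ on $\mathcal B$.

In each period of $h_0$ steps, any policy earns at most $\max_bV^*_{h_0}(b)$ in expectation, while ours earns at least $\min_bV^*_{h_0}(b)-1$. The difference is at most $2/\beta\le\epsilon h_0$. ∎

### 8.5 Results from Section 6

*Proof of Theorem 5.* In all parts, the states are redrawn uniformly at every step. The value of a policy is then a constant plus $\sum_{t=1}^{h-1}\mathbb Ef(\mathfrak a_t)$, where $f(\mathfrak a)$ is the expected reward after reading $\mathfrak a$ from the uniform belief.

*Parts 1 and 2.* We reduce from finding a $K$-clique in a graph on $N$ vertices, with $K\ge2$. Choose an integer $c\ge2$, polynomial in $N$, with distinct primes $q_1,\dots,q_N\in(c,2c)$. Let $a_i=q_i-c$. Let $Y_i$ equal each of $c\pm a_i$ with probability $\beta_i=1/(2a_i^2)$, and equal $c$ otherwise. Then $\mathbb EY_i=c$ and $\mathbb EY_i^2=c^2+1$ for every $i$. Put
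$$\beta=\frac1{2c^2},\qquad X=4c^2,\qquad\lambda=\frac{\beta^2}{8XK^3c^3}.$$

The states are $0$ and $1$. In either state, sensor $i$ is silent with probability $1-\lambda c$. Otherwise it outputs a number:

- In state $1$, it outputs $y\ge1$ with probability $\lambda y\Pr(Y_i=y)$.
- In state $0$, it outputs $y\ge1$ with probability $\lambda\Pr(Y_i=y)$, and outputs $0$ with probability $\lambda(c-1)$.

The likelihood ratio of a set of readings is the product of the numbers output.

Let $\psi(q_iq_k)=\beta^2/(\beta_i\beta_k)\in[0,1]$ for each edge $\{i,k\}$, and let $\psi=0$ elsewhere. Let $\phi$ interpolate $x^2+\psi(x)$ linearly between the integers $0,\dots,X$, and continue linearly beyond $X$. Its second differences are non-negative, so it is convex. Its slopes lie in $[0,2X]$ and its intercepts in $[-2X^2,0]$. Hence
$$\rho(b)=\frac12+\frac{b(0)\,\phi(b(1)/b(0))}{4X^2},$$
extended by continuity, is an admissible reward. It gives $f(\mathfrak a)=\frac12+\Phi(\mathfrak a)/(8X^2)$, where $\Phi(\mathfrak a)$ is the expectation in state $0$ of $\phi$ at the likelihood ratio.

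Let $|\mathfrak a|=K$, and let $e(\mathfrak a)$ be the number of edges inside $\mathfrak a$. Outcomes containing a $0$ contribute nothing to $\Phi$. The other outcomes fall into three groups.

- Outcomes with at most one number contribute an amount that does not depend on $\mathfrak a$.
- Outcomes with exactly two numbers contribute
$$\lambda^2(1-\lambda c)^{K-2}\Big[\tbinom K2(c^2+1)^2+\beta^2e(\mathfrak a)\Big].$$
 This holds because, by unique factorization, $\psi(Y_iY_k)\ne0$ only when $Y_i=q_i$, $Y_k=q_k$ and $\{i,k\}$ is an edge.
- Since $\phi(x)\le2Xx$, the remaining outcomes contribute between $0$ and $2X$ times their probability in state $1$. This is at most $2X(K\lambda c)^3=\lambda^2\beta^2/4$.

As $(1-\lambda c)^{K-2}\ge1/2$, a clique exceeds every non-clique of size $K$ in $f$ by at least $g=\lambda^2\beta^2/(32X^2)$. Here $1/g$ is polynomial in $N$.

Suppose a clique exists and $\epsilon\le(h-1)g/2$. Simulate an $\epsilon$-optimal policy and take the set that it selects at a uniformly random step $t\le h-1$. Enlarge this set to size $K$, which cannot decrease $f$. By Markov's inequality, it is a clique with probability at least $1/2$. Part 1 follows with $h=2$ and $\epsilon=g/2$. Part 2 follows with $\epsilon=1/2$ and $h=1+\lceil1/g\rceil$.

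*Parts 3 and 4.* It is NP-hard to distinguish set systems in which $K$ sets cover all elements from those in which any $K$ sets cover less than a $0.7$ fraction (Feige, 1998).

For Part 3, the state is an element together with a bit. Sensor $i$ reveals the bit if the element lies in set $i$, and is silent otherwise. For Part 4, each element is a person whose state is a bit, and sensor $i$ reveals the bits of the people in set $i$.

In both cases, reward correct prediction of the bit. Then $f(\mathfrak a)$ is $1/2$ plus half the fraction covered. If a full cover exists, a $\frac1{20}$-optimal policy covers at least a $0.7$ fraction with probability at least $2/3$.

All four reductions can verify their output, so each would give NP = RP. ∎

*Proof of Proposition 1.* A random choice gives $N=2^{\Omega(d)}$ vectors $c_i\in\{\pm1\}^S$ with $|\langle c_i,\mathbf 1\rangle|\le d/10$ and $|\langle c_i,c_k\rangle|\le d/10$ for $i\ne k$. Take $N$ to be a multiple of $100$ and let $K=N/100$. Sensor $i$ reports $c_i(s)$ with probability $1/(4K)$ and is silent otherwise.

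For a set $\mathfrak a$ of size $K$, define $V_{\mathfrak a}$ by the following decision. The agent either abstains, for payoff $0$, or bets on the value of $c_i(s)$ for some $i\in\mathfrak a$. A correct bet pays $1$ and a wrong bet pays $-2$.

From the uniform belief, $\mathfrak a$ earns at least $1-e^{-1/4}>0.22$. After no report, or after a single report from outside $\mathfrak a$, every bet succeeds with probability at most $\frac12+\frac{0.2}{1.8}<\frac23$, so abstaining is optimal. Therefore a feasible $\mathfrak a'$ with $|\mathfrak a\cap\mathfrak a'|\le K/2$ earns at most $\frac18+\frac1{32}<0.16$. After rescaling the payoffs to $[0,1]$, the gap exceeds $1/50$.

So every $\mathfrak a$ must share more than $K/2$ sensors with some member of the family. A fixed member does so with at most a $2^K100^{-K/2}=5^{-K}$ fraction of the sets $\mathfrak a$. The family thus has at least $5^K$ members. ∎
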